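\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\real}{Re}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Lscr}{\mathscr L}
\newcommand{\Rscr}{\mathscr R}
\newcommand{\Sscr}{\mathscr S}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Kcal}{\mathcal K}

\begin{document}
\title{On Pole Assignment by the Prior in Multivariate Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
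\maketitle

\begin{abstract}
In the parametric approach to multivariate spectral estimation, a state covariance and a scalar prior select a unique solution parameter. We ask which parameters, and which poles of the estimate, are obtained when the covariance is fixed and the prior runs over all positive continuous functions. For a filter bank with $n$ states and $m$ inputs, we show that the $n-m$ poles determine the whole parameter up to scale. Every stable pole configuration occurs if and only if the covariance cannot be generated by a prior made of at most $n-m$ spectral lines, and the poles are then global analytic coordinates on the solution set. Whether this happens for all covariances, for almost all of them, or fails on an open set is decided by the controllability index of the filter bank. In covariance extension with two channels and one lag, it happens exactly when the lag-one correlation matrix is not normal. With many channels, it requires an ill-conditioned maximum entropy spectrum.
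\end{abstract}

\section{Introduction}

The spectral estimators of \cite{BGL,GL} match the state covariance of a filter bank driven by the signal, and use a prior function to choose among the spectra that do so. For a vector signal and a scalar prior $\psi$, the estimate is $\psi(G^*\Lambda G)^{-1}$, where $G$ is the filter bank and $\Lambda$ is a Hermitian parameter. This parameter exists and is unique \cite{FPZ,Avventi}. Zhu proved that it is a $C^1$ function of the covariance \cite{Zhu17} and of the prior \cite{Zhu18}, and computed it in \cite{Zhu18} by deforming the prior with the covariance held fixed. Every such deformation draws a curve of parameters consistent with the same data. It is natural to ask what set these curves fill.

The question has a control-theoretic meaning. In the spectral factor coordinates of \cite{Avventi,Zhu18}, the parameter defines a stabilizing state feedback for the filter bank, and the closed-loop eigenvalues are the poles that $\Lambda$ contributes to the estimate. An unrestricted feedback can place eigenvalues anywhere \cite{Wonham}. Here, however, the feedback can be moved only through one scalar function, and it must respect the data.

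The existing theory is organized around zeros. Rational covariance extensions of bounded degree are parametrized by their spectral zeros \cite{BLGM}, and matrix versions with a scalar zero polynomial are developed in \cite{BLN}; see also \cite{CL}. The closest earlier work on our question is that of Karlsson, Georgiou, and Lindquist \cite{KGL}. They solve the inverse problem for scalar analytic interpolation, namely, which interpolants optimize a weighted entropy and for which weights. For a scalar signal, our pole assignment question is immediate: if $\Phi$ is any positive continuous spectrum matching the data, then the prior $\Phi\,G^*\Lambda G$ produces any desired $\Lambda$. For vector signals this argument is unavailable. It is recognized that a scalar numerator narrows the model class \cite{ZZ}, but we know of no description of the parameters or poles that remain.

We give such a description. We first solve the inverse problem for the matrix estimator and prove that, on the solution set, the poles determine the normalized parameter. Our main results are a necessary and sufficient condition for all stable poles to be assignable (Theorem~\ref{thm:crit}) and the resulting classification of all filter banks (Theorem~\ref{thm:class}). The proofs rest on a convex program with a pointwise constraint on the determinant, in which the prior appears as the Lagrange multiplier.

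Section~\ref{sec:problem} states the problem. Section~\ref{sec:range} describes the fibers and the range of the solution map. Section~\ref{sec:assign} treats pole assignment and specializes the results to covariance extension. One computation is deferred to the appendix.

\subsection*{Notations}

We write $\Tbb$ for the unit circle, $z=e^{i\theta}$, and $C_+(\Tbb)$ for the positive continuous functions on $\Tbb$. Integrals are over $\Tbb$, against $d\theta/2\pi$ unless a measure is shown. For a real function $u$, $\osc u:=\max_\Tbb u-\min_\Tbb u$. The space of Hermitian $n\times n$ matrices is $\Hfrak_n$, with the trace inner product. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

The real-valued trigonometric polynomials of degree at most $k$ form the space $\Tcal_k$. A linear functional $c$ on $\Tcal_k$, extended complex linearly, has the Toeplitz matrix $T(c):=[c(z^{j-l})]_{j,l=0}^k$. The set $\Sscr_k$ consists of the monic complex polynomials of degree $k$ with all roots in the open unit disk. Each strictly positive $d\in\Tcal_k$ equals $\gamma|\chi|^2$ for unique $\gamma>0$ and $\chi\in\Sscr_k$, and we call $\chi$ the Schur factor of $d$.

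\section{Problem formulation}\label{sec:problem}

Let $G(z)=(zI-A)^{-1}B$, where $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. We assume
\[N:=n-m\geq1.\]
Let $\Gamma\Phi:=\int G\Phi G^*$ for continuous Hermitian $\Phi$. The orthogonal complement of $\range\Gamma$ in $\Hfrak_n$ is $\{\Xi:G^*\Xi G\equiv0\}$. Denote by $\range_+\Gamma$ the positive definite elements of $\range\Gamma$, and put
\[\Lscr_+^\Gamma:=\{\Lambda\in\range\Gamma: G^*\Lambda G>0\text{ on }\Tbb\}.\]
The moment equation for $\Sigma\in\range_+\Gamma$ and $\psi\in C_+(\Tbb)$ is
\begin{equation}\label{moment}
f(\psi,\Lambda):=\int\psi\,G(G^*\Lambda G)^{-1}G^*=\Sigma.
\end{equation}
We use two known facts \cite{FPZ,Avventi,Zhu17,Zhu18}.
\begin{enumerate}[(F1)]
\item For each $\psi$, the map $f(\psi,\cdot)$ is a $C^1$ diffeomorphism of $\Lscr_+^\Gamma$ onto $\range_+\Gamma$. The solution $s(\psi,\Sigma)$ of \eqref{moment} is $C^1$ in $\psi$.
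\item Each $\Lambda\in\Lscr_+^\Gamma$ has a factor $C\in\Cbb^{m\times n}$, depending on $\Lambda$ in a $C^1$ way, such that $G^*\Lambda G=G^*C^*CG$, $CB$ is invertible, and $\varPi:=A-B(CB)^{-1}CA$ is Schur stable. With $\hat B:=B(CB)^{-1}$, one has $G(zCG)^{-1}=(zI-\varPi)^{-1}\hat B$.
\end{enumerate}
Since $C\varPi=0$, the range of $\varPi$ lies in the $N$-dimensional space $\ker C$. Hence
\[\det(zI-\varPi)=z^m\chi_\Lambda(z),\qquad\chi_\Lambda\in\Sscr_N,\]
where $\chi_\Lambda$ is the characteristic polynomial of $\varPi$ on $\ker C$. We call $\chi_\Lambda$ the \emph{pole polynomial}. Remark~\ref{rem:cancel} shows that cancellation of its nonzero roots by the prior can always be avoided.

Because $s(t\psi,\Sigma)=t\,s(\psi,\Sigma)$ for $t>0$, we normalize the solution set as
\[\Rscr_\Sigma:=\Big\{s(\psi,\Sigma):\psi\in C_+(\Tbb),\ \textstyle\int\psi=1\Big\}.\]
A polynomial $\chi\in\Sscr_N$ is \emph{assignable} for $\Sigma$ if $\chi=\chi_\Lambda$ for some $\Lambda\in\Rscr_\Sigma$. We say that $\Sigma$ is \emph{completely assignable} if every $\chi\in\Sscr_N$ is assignable.

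\begin{problem}
Describe $\Rscr_\Sigma$, and determine the filter banks and covariances for which complete assignability holds.
\end{problem}

It is convenient to pass to polynomial matrices. Let $p_1+1\geq\dots\geq p_m+1\geq1$ be the controllability indices of $(A,B)$, so that $\sum p_j=N$. By the controller canonical form \cite[Sec.~6.4]{Kailath}, after a change of state coordinates we have $G=VD^{-1}$. Here $V$ is block diagonal with the columns $(1,z,\dots,z^{p_j})^\top$ as blocks, and $D$ is a polynomial matrix with $\det D$ proportional to $\det(zI-A)$. The change of coordinates does not affect the estimates or their pole polynomials, and we adopt it.

Let $\Pcal$ be the real space of Hermitian-valued functions $X$ on $\Tbb$ with
\[X_{jk}\in\operatorname{span}\{z^l:-p_j\leq l\leq p_k\},\]
normed by $\max_\Tbb\|X\|$. Let $\Pcal_+$ be the subset of those that are positive definite on $\Tbb$. The map $\Xi\mapsto V^*\Xi V$ sends $\Hfrak_n$ onto $\Pcal$ with kernel $(\range\Gamma)^\perp$. We therefore identify $\Lambda\in\Lscr_+^\Gamma$ with $P=V^*\Lambda V\in\Pcal_+$, and $\Sigma\in\range\Gamma$ with the functional
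\[\ell(V^*\Xi V):=\tr(\Xi\Sigma)\]
on $\Pcal$. Expanding the determinant shows that $\det P\in\Tcal_N$. Moreover,
\[\det(zCG)=\det(CB)\frac{\det(zI-\varPi)}{\det(zI-A)},\]
so \emph{$\chi_\Lambda$ is the Schur factor of $\det P$}.

For $P\in\Pcal_+$ and a finite nonnegative measure $\mu$ on $\Tbb$, we say that $(P,\mu)$ \emph{represents} $\Sigma$ if $\Sigma=\int VP^{-1}V^*d\mu$, or equivalently,
\begin{equation}\label{rep}
\ell(X)=\int\tr(P^{-1}X)\,d\mu\qquad\forall X\in\Pcal.
\end{equation}
Since $VP^{-1}V^*=G(G^*\Lambda G)^{-1}G^*$, equation \eqref{moment} is the case $d\mu=\psi\,d\theta/2\pi$. If it holds for some $\psi\in C_+(\Tbb)$, we call $P$ \emph{attained}. By scaling, the Schur factor of $d$ is assignable exactly when $d=\det P$ for an attained $P$.

\section{Fibers and range of the solution map}\label{sec:range}

For positive definite matrices, let
\[\Ical(P',P):=\tr(P^{-1}P')-m-\log\det(P^{-1}P')\]
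be the Itakura--Saito divergence. It is convex in $P'$, nonnegative, and zero only for $P'=P$. We begin with two lemmas.

\begin{lemma}\label{lem:basic}
Let $\Sigma\in\range_+\Gamma$. There is $\alpha>0$ such that $\ell(X)\geq\alpha\max_\Tbb\|X\|$ for all positive semidefinite $X\in\Pcal$. If $(P,\mu)$ represents $\Sigma$, then $\ell(P)=m\mu(\Tbb)$, and for all $P'\in\Pcal_+$,
\begin{equation}\label{basic}
\ell(P')-\ell(P)=\int\Big[\log\frac{\det P'}{\det P}+\Ical(P',P)\Big]d\mu.
\end{equation}
\end{lemma}
\begin{proof}
By (F1), \eqref{rep} holds for the Lebesgue measure and some element of $\Pcal_+$. Thus $\ell$ is positive on the compact set of positive semidefinite $X$ of norm one. The other claims follow by taking $X=P$ and $X=P'$ in \eqref{rep}.
\end{proof}

The second lemma collects classical facts about scalar trigonometric moments \cite{GS}.

\begin{lemma}\label{lem:toep}
Let $c$ be a linear functional on $\Tcal_k$. If $c$ is integration against a nonnegative measure with more than $k$ support points, then $T(c)>0$. If $T(c)>0$, then $c(t)=\int t/|b|^2$ for a polynomial $b$ of degree at most $k$ without zeros on $\Tbb$. If $T(c)$ is positive semidefinite and singular, then $c$ is integration against a nonnegative measure with at most $k$ support points.
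\end{lemma}

\subsection{The inverse problem}

The next result reduces the inverse problem to linear equations and one scalar covariance extension problem.

\begin{proposition}\label{prop:inverse}
Let $P\in\Pcal_+$, write the minimal polynomial of its closed-loop matrix $\varPi$ as $zq(z)$, and put $\nu:=\deg q$. Then $q$ divides the pole polynomial, and
\begin{equation}\label{span}
\{|q|^2\tr(P^{-1}X):X\in\Pcal\}=\Tcal_\nu.
\end{equation}
The matrix $P$ is attained if and only if
\[\ell(X)=c\big(|q|^2\tr(P^{-1}X)\big)\qquad\forall X\in\Pcal\]
for a (necessarily unique) functional $c$ on $\Tcal_\nu$ with $T(c)>0$. The priors that attain $P$ are exactly the $\psi\in C_+(\Tbb)$ with
\begin{equation}\label{fiber}
\int t\,\psi/|q|^2=c(t)\qquad\forall t\in\Tcal_\nu.
\end{equation}
At each of them, the derivative of $s(\cdot,\Sigma)$ has rank $2\nu+1$.
\end{proposition}
\begin{proof}
The Cayley--Hamilton theorem on $\ker C$ gives $\chi_\Lambda(\varPi)\varPi=0$, so $q$ divides $\chi_\Lambda$. By (F2),
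\[H:=VP^{-1}V^*=(zI-\varPi)^{-1}\hat B\hat B^*(zI-\varPi)^{-*},\]
and $\tr(P^{-1}X)=\tr(H\Xi)$ for $X=V^*\Xi V$. As $zq(z)(zI-\varPi)^{-1}$ is a polynomial of degree $\nu$, the left side of \eqref{span} is contained in $\Tcal_\nu$. By duality, its dimension equals the rank of the map $u\mapsto\int uH$ on real continuous functions. To prove \eqref{span}, it suffices to show that this map is injective on $\Tcal_\nu$.

Let $R$ solve $R-\varPi R\varPi^*=\hat B\hat B^*$. Then
\[H=R+\sum_{l\geq1}\big(z^{-l}\varPi^lR+z^lR\varPi^{*l}\big).\]
Write $u\in\Tcal_\nu$ as $2\real\phi$, where $\phi$ is a polynomial of degree at most $\nu$ and $\phi(0)$ is real. Then $\int uH=\phi(\varPi)R+R\phi(\varPi)^*$. If this vanishes, applying $Y\mapsto Y-\varPi Y\varPi^*$ gives
\[\phi(\varPi)\hat B\hat B^*+\hat B\hat B^*\phi(\varPi)^*=0.\]
We have $C\hat B=I$ and $C\phi(\varPi)=\phi(0)C$. Multiplying by $C^*$ on the right yields $\phi(\varPi)\hat B+\phi(0)\hat B=0$. Multiplying this by $C$ on the left yields $\phi(0)=0$. Thus $\phi(\varPi)\hat B=0$, and reachability of $(\varPi,\hat B)$ gives $\phi(\varPi)=0$. The minimal polynomial has degree $\nu+1$, so $\phi=0$.

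The characterization of attained $P$ and of their priors now follows from \eqref{rep}, \eqref{span}, and Lemma~\ref{lem:toep}. Finally, the derivative of $s(\cdot,\Sigma)$ is $u\mapsto-(\partial f/\partial\Lambda)^{-1}\int uH$, which has rank $2\nu+1$.
\end{proof}

\begin{remark}\label{rem:cancel}
Every attained $P$ is attained by a trigonometric polynomial prior that does not vanish at any nonzero pole. Indeed, approximate a solution of \eqref{fiber} uniformly by a trigonometric polynomial, and restore \eqref{fiber} by a small correction in $\Tcal_\nu$. Then add a small nonzero multiple of $\real(zq)$. This preserves \eqref{fiber}, since $tzq/|q|^2$ extends analytically to the disk and vanishes at the origin. The Laurent polynomial $\real(zq)$ takes the nonzero value $\overline{q(1/\bar\zeta)}/(2\zeta)$ at each root $\zeta\neq0$ of $q$, which gives the claim.
\end{remark}

\subsection{The poles determine the solution}

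Let $L_P:\Pcal\to\Tcal_N$ be the derivative of the determinant,
\[L_PX=\det P\,\tr(P^{-1}X).\]
By \eqref{span}, $L_P$ is onto exactly when $\nu=N$. Condition \eqref{rep} reads
\begin{equation}\label{normal}
\ell=c\circ L_P,
\end{equation}
where $c(t)=\int(t/\det P)\,d\mu$ on $\Tcal_N$. By Lemma~\ref{lem:toep}, $P$ is attained if and only if \eqref{normal} holds for some $c$ with $T(c)>0$. One prior is then $\det P/|b|^2$.

\begin{lemma}\label{lem:local}
Let $P$ be attained and $L_P$ onto. On a neighborhood of $\det P$ in $\Tcal_N$ there is a real analytic map $d\mapsto P(d)$ such that $P(\det P)=P$, each $P(d)$ is attained, and $\det P(d)=d$.
\end{lemma}
\begin{proof}
Let $\psi$ attain $P$, and let $c(t)=\int t\psi/\det P$. Consider the polynomial map $(P,c)\mapsto(\det P,c\circ L_P)$ between spaces of equal dimension. If $(X,c')$ is in the kernel of its derivative, then $L_PX=0$. Evaluating the second component of the derivative at $X$ gives
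\[0=\int\psi\big[(\tr P^{-1}X)^2-\tr\big((P^{-1}X)^2\big)\big].\]
The first term is zero, so $X=0$. Then $c'\circ L_P=0$, so $c'=0$. Apply the inverse function theorem with the second component fixed at $\ell$. The conditions $P>0$ and $T(c)>0$ persist nearby.
\end{proof}

\begin{theorem}\label{thm:poles}
For every $\Sigma\in\range_+\Gamma$, the map $\Lambda\mapsto\chi_\Lambda$ is a homeomorphism of $\Rscr_\Sigma$ onto the set of assignable polynomials. If priors $\psi,\psi'$ of integral one attain $P,P'$ with pole polynomials $\chi,\chi'$, then
\begin{equation}\label{stab}
\int\psi\,\Ical(P',P)+\int\psi'\,\Ical(P,P')\leq\osc\log|\chi'/\chi|^2.
\end{equation}
In particular, $\Rscr_\Sigma$ has dimension at most $2N$. Equality holds for all $\Sigma$ outside a relatively closed null set.
\end{theorem}
\begin{proof}
Since $\ell(P)=\ell(P')=m$, adding the two instances of \eqref{basic} shows that the left side of \eqref{stab} equals
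\[\int(\psi'-\psi)\log\frac{\det P'}{\det P}=\int(\psi'-\psi)\log|\chi'/\chi|^2.\]
This proves \eqref{stab} and injectivity. The pole map is continuous by (F2). The function $P'\mapsto\int\psi\,\Ical(P',P)$ is continuous and convex, and vanishes only at $P$. It is therefore bounded away from zero outside any ball around $P$, and \eqref{stab} gives continuity of the inverse.

The operator $L_P$ is onto for $P=\diag(|a_1|^2,\dots,|a_m|^2)$, where $a_j\in\Sscr_{p_j}$ and $\prod a_j$ has simple nonzero roots, because then $\nu=N$. Hence it is onto outside a proper algebraic subset of $\Pcal$. The diffeomorphism $f(1,\cdot)$ maps the part of this subset in $\Pcal_+$ to a relatively closed null set. For every other $\Sigma$, Lemma~\ref{lem:local} at $s(1,\Sigma)$ gives an open set of assignable polynomials.
\end{proof}

Thus the prior controls at most $2(n-m)$ of the $m(2n-m)-1$ real coordinates of the normalized parameter.

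\section{Pole assignment}\label{sec:assign}

\subsection{A necessary and sufficient condition}

For a strictly positive $d\in\Tcal_N$, consider the convex program
\begin{equation}\label{program}
\underset{P\in\Pcal_+}{\text{minimize}}\ \ell(P)\quad\text{subject to }\log\det P\geq\log d\text{ on }\Tbb.
\end{equation}

\begin{lemma}\label{lem:program}
The program \eqref{program} has a minimizer. For any minimizer $P$, there is a measure $\mu$ supported on $\{z\in\Tbb:\det P=d\}$ such that $(P,\mu)$ represents $\Sigma$. If $P$ is attained and $\det P=d$, then $P$ is the unique minimizer.
\end{lemma}
\begin{proof}
The feasible set equals $\{P\in\Pcal:P\geq0,\ \det P\geq d\}$. It is closed, and large multiples of $I$ satisfy the constraint strictly. Lemma~\ref{lem:basic} gives existence. By strict feasibility, the Lagrange multiplier theorem for convex constraints with values in $C(\Tbb)$ applies \cite[Sec.~8.3, Thm.~1]{Luenberger}. It provides a measure $\mu\geq0$ such that $\int\log(\det P/d)\,d\mu=0$ and $P$ minimizes $\ell(P')-\int\log\det P'\,d\mu$ over the open set $\Pcal_+$. The first condition locates the support, and stationarity gives \eqref{rep}. The last claim follows from \eqref{basic}.
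\end{proof}

We can now characterize complete assignability.

\begin{theorem}\label{thm:crit}
For $\Sigma\in\range_+\Gamma$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Sigma$ is completely assignable.
\item There are no $\Lambda\in\Lscr_+^\Gamma$, $z_j\in\Tbb$, and $w_j\geq0$ such that
\begin{equation}\label{lines}
\Sigma=\sum_{j=1}^{n-m}w_j\,\big[G(G^*\Lambda G)^{-1}G^*\big](z_j).
\end{equation}
\item The inverse of the pole map is a real analytic embedding of all of $\Sscr_N$, with image $\Rscr_\Sigma$.
\end{enumerate}
In this case, the parameter with pole polynomial $\chi$ is, up to scale, the unique minimizer of \eqref{program} with $d=|\chi|^2$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Suppose that \eqref{lines} holds, so that $(P,\mu)$ represents $\Sigma$ with $\mu=\sum w_j\delta_{z_j}$. Choose $\varepsilon>0$ so small that
\begin{equation}\label{bad}
d:=\det P-\varepsilon\prod_{j=1}^N|z-z_j|^2\in\Tcal_N
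\end{equation}
is strictly positive. Assume that $P'$ is attained by $\psi'$ and that $\det P'=d$. Since $d=\det P$ on the support of $\mu$, \eqref{basic} gives $\ell(P')\geq\ell(P)$. Since $\det P>d$ almost everywhere, \eqref{basic} for $P'$ and $\psi'$ gives $\ell(P)>\ell(P')$. Hence the Schur factor of $d$ is not assignable.

(b)$\Rightarrow$(c). Let $\chi\in\Sscr_N$ and $d=|\chi|^2$, and take $(P,\mu)$ from Lemma~\ref{lem:program}. By (b), $\mu$ has more than $N$ support points. The nonnegative function $\det P-d\in\Tcal_N$ has a zero of order at least two at each of them, so it vanishes identically. By Lemma~\ref{lem:toep}, the functional $c$ in \eqref{normal} satisfies $T(c)>0$. Thus $P$ is attained and $\chi$ is assignable.

Next we show that $L_P$ is onto. Otherwise $c'\circ L_P=0$ for some $c'\neq0$. As $T(c')$ is Hermitian and nonzero, $T(c+tc')$ is positive semidefinite and singular for some real $t$. Then $c+tc'$ is integration against a measure $\mu'\geq0$ with at most $N$ support points. Since $\ell=(c+tc')\circ L_P$, the pair $(P,\det P\,\mu')$ represents $\Sigma$, contrary to (b).

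By Theorem~\ref{thm:poles} and Lemma~\ref{lem:local}, the inverse of the pole map is locally
\[\chi\mapsto m\,P(|\chi|^2)/\ell\big(P(|\chi|^2)\big),\]
which is real analytic. It has a $C^1$ left inverse by (F2), so it is an embedding.

The implication (c)$\Rightarrow$(a) is trivial, and the last assertion follows from Lemma~\ref{lem:program}.
\end{proof}

\subsection{Classification of filter banks}

Let $\kappa=p_1+1$ be the controllability index, that is, the least $k$ for which $[B\ AB\ \cdots\ A^{k-1}B]$ has rank $n$. Its distance from the largest possible value is
\[\sigma:=n-m+1-\kappa=p_2+\dots+p_m.\]
We need one algebraic fact, proved in the appendix. A dot denotes $d/d\theta$, and $Z:=\{z:z^N=1\}$.

\begin{lemma}\label{lem:rigid}
If $\sigma\geq2$, there is $P\in\Pcal_+$ with real coefficients such that the only $X\in\Pcal$ satisfying $X=0$ and $\tr(P^{-1}\dot X)=0$ on $Z$ is $X\equiv0$.
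\end{lemma}

\begin{theorem}\label{thm:class}
For every filter bank, the completely assignable covariances contain a nonempty open subset of $\range_+\Gamma$. Moreover:
\begin{enumerate}[(a)]
\item If $\sigma=0$, every $\Sigma$ is completely assignable.
\item If $\sigma=1$, the covariances that are not completely assignable form a nonempty set contained in a proper algebraic subset of $\range\Gamma$.
\item If $\sigma\geq2$, there are nonempty open sets $\mathcal U\subset\range_+\Gamma$ and $\mathcal V\subset\Sscr_N$ such that no $\chi\in\mathcal V$ is assignable for any $\Sigma\in\mathcal U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Kcal$ be the set of matrices
\begin{equation}\label{atoms}
\sum_{j=1}^NV(z_j)R_jV(z_j)^*,\qquad z_j\in\Tbb,\ R_j\geq0.
\end{equation}
It is closed, because the trace of \eqref{atoms} bounds $\sum\tr R_j$. By Theorem~\ref{thm:crit}, every covariance outside $\Kcal$ is completely assignable.

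Put $v:=(1,z^{p_1},z^{p_1+p_2},\dots,z^{p_1+\dots+p_{m-1}})^\top$ and
\[\Sigma_\circ:=\int Vvv^*V^*\in\range\Gamma.\]
The entries of $Vv$ are $1,z,\dots,z^N$ with repetitions, so $\Sigma_\circ$ has rank $N+1$. For $k<m$, the last entry of block $k$ of $Vv$ equals the first entry of block $k+1$. The difference $u_k$ of the two corresponding coordinate vectors therefore lies in $\ker\Sigma_\circ$. If $\Sigma_\circ$ had the form \eqref{atoms}, each $R_j$ would annihilate the $m-1$ independent vectors
\[V(z_j)^*u_k=z_j^{-p_k}e_k-e_{k+1}.\]
Each $R_j$ would then have rank at most one, and $\Sigma_\circ$ would have rank at most $N$. Thus $\Sigma_\circ\notin\Kcal$. Since $I=\int VV^*$, the open set $\range_+\Gamma\setminus\Kcal$ contains $\Sigma_\circ+\varepsilon I$ for small $\varepsilon>0$.

(a) Here $p_1=N$. The leading block of order $N+1$ in \eqref{atoms} has rank at most $N$, so $\Kcal$ contains no positive definite matrix.

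Now let $\sigma\geq1$, so that $p_1<N$. For any $P\in\Pcal_+$, the matrix
\begin{equation}\label{SigmaP}
\Sigma_P:=\sum_{z\in Z}V(z)P(z)^{-1}V(z)^*
\end{equation}
is orthogonal to $(\range\Gamma)^\perp$. It is positive definite, because no nonzero polynomial of degree at most $p_1$ vanishes on $Z$. Hence $\Sigma_P\in\range_+\Gamma$, and it is not completely assignable by Theorem~\ref{thm:crit}.

(b) It remains to find the algebraic subset. Here $p_2=1$ and $N=p_1+1$. Extend $\ell$ complex linearly, and let $\ell_{jk}(g)$ be its value on the matrix whose only nonzero entry is $g$, in position $(j,k)$. If $\Sigma$ has the form \eqref{atoms}, then $r(z):=\prod(z-z_j)=\sum_{l=0}^N r_lz^l$ satisfies
\begin{gather*}
\ell_{12}(z^{-p_1}r)=0,\qquad\ell_{21}(z^{-1}r)=0,\\
\ell_{11}(z^{-l}r)=0,\quad l=1,\dots,p_1.
\end{gather*}
All arguments lie in the allowed ranges of exponents. These are $N+1$ homogeneous linear equations in $r_0,\dots,r_N$, so their determinant vanishes on $\Kcal$. The determinant is a polynomial in $\Sigma$. It is nonzero at $\Sigma_\circ$, where $\ell(X)=\int v^*Xv$ and the equations read $r_0=0$, $r_N=0$, and $r_l=0$ for $1\leq l\leq p_1$.

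(c) Take $P$ from Lemma~\ref{lem:rigid} and $\Sigma=\Sigma_P$. As in \eqref{bad}, let
\[d=\det P-\varepsilon|z^N-1|^2=\gamma|\chi|^2>0.\]
Suppose that no neighborhoods of $\Sigma$ and $\chi$ have the stated property. Then there are $\Sigma^{(k)}\to\Sigma$, $\chi_k\to\chi$, and $P_k$ attained for $\Sigma^{(k)}$ with $\det P_k=\gamma|\chi_k|^2$. Let $\ell_k$ be the functional of $\Sigma^{(k)}$. For any $t>1$ and all large $k$, we have $\det(tP)\geq\det P_k$. Lemma~\ref{lem:program} then gives $\ell_k(P_k)\leq t\,\ell_k(P)$.

The lower bound of Lemma~\ref{lem:basic} holds for $\ell_k$ with the constant $\alpha/2$ once $k$ is large. Hence a subsequence of $P_k$ converges to some $P'\geq0$ with $\det P'=d$ and $\ell(P')\leq\ell(P)$. In particular, $P'\in\Pcal_+$. Now \eqref{basic}, for the counting measure on $Z$, forces $P'=P$ on $Z$. The function $\det P'-\det P=-\varepsilon|z^N-1|^2$ has zero derivative on $Z$, so $X:=P'-P$ also satisfies $\tr(P^{-1}\dot X)=0$ there. Lemma~\ref{lem:rigid} gives $P'=P$, which contradicts $d\neq\det P$.
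\end{proof}

\begin{remark}
Let $A$, $B$, $\Sigma$, and $\chi$ be real. If $\psi$ assigns $\chi$ with parameter $\Lambda$, then $\psi(\bar z)$ assigns $\chi$ with parameter $\bar\Lambda$. Theorem~\ref{thm:poles} gives $\Lambda=\bar\Lambda$, and the even part of $\psi$ attains $\Lambda$ as well. The matrix $\Sigma_\circ$ is real, and so are \eqref{SigmaP} and the Schur factor of $\det P-\varepsilon|z^N-1|^2$ when $P$ has real coefficients. Consequently, Theorem~\ref{thm:class} also holds for real covariances, real polynomials, and even priors.
\end{remark}

\subsection{Covariance extension}

Suppose that the data are the lags $\Sigma_k=\int z^k\Phi$, $0\leq k\leq p$, with $p\geq1$. Then $p_j=p$ for all $j$, $N=mp$, and the estimate is $\Phi=\psi P^{-1}$. By Remark~\ref{rem:cancel}, the assignable polynomials describe the autoregressive determinants of those matching ARMA models that have autoregressive order at most $p$ and a scalar moving average part of any order without zeros on $\Tbb$.

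Here $\sigma=(m-1)p$. Case (a) of Theorem~\ref{thm:class} is the scalar problem, case (b) is $(m,p)=(2,1)$, and all other problems fall under (c). In case (b), the criterion can be made explicit.

\begin{proposition}\label{prop:normal}
For $m=2$ and $p=1$, the data are completely assignable if and only if $F:=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ is not normal.
\end{proposition}
\begin{proof}
A representation \eqref{lines} gives
\begin{equation}\label{two}
\Sigma_0=R_1+R_2,\qquad\Sigma_1=z_1R_1+z_2R_2
\end{equation}
with Hermitian $R_1,R_2$. Then $F=z_2I+(z_1-z_2)\Sigma_0^{-1/2}R_1\Sigma_0^{-1/2}$ is normal.

Conversely, let $F$ be normal. Positivity of $\Sigma$ gives $\|F\|<1$, so both eigenvalues of $F$ lie in the interior of a chord with endpoints $z_1\neq z_2$ on $\Tbb$. Writing them as convex combinations of the endpoints yields \eqref{two} with $R_1,R_2>0$. The matrix
\[P(z):=\frac{|z-z_2|^2R_1^{-1}+|z-z_1|^2R_2^{-1}}{|z_1-z_2|^2}\]
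belongs to $\Pcal_+$, and $(P,\delta_{z_1}+\delta_{z_2})$ represents $\Sigma$. Theorem~\ref{thm:crit} completes the proof.
\end{proof}

\begin{example}
Let $\Sigma_0=I$ and $\Sigma_1=\left[\begin{smallmatrix}0&0\\ \rho&0\end{smallmatrix}\right]$ with $|\rho|<1$. For $\rho=0$, uniqueness forces $P$ to be a scalar function times $I$, and only the polynomials $(z-a)^2$ are assignable. For every $\rho\neq0$, however small, all of $\Sscr_2$ is assignable.
\end{example}

\begin{example}
The numerical example of \cite{Zhu18} has $m=2$ and $p=1$. Its data are generated by the factor $zCG=C_0+C_1z^{-1}$ with
\[C_0=\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad C_1=\begin{bmatrix}0.5&0.65\\-2.2615&-1\end{bmatrix}.\]
If $F$ were normal, one constant congruence would diagonalize $\Sigma_0$ and $\Sigma_1$. By uniqueness, it would diagonalize $P^{-1}$ as well. Outer factors are unique up to a constant unitary matrix, so $C_1C_0^{-1}$ would be normal. However,
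\[C_1C_0^{-1}=\begin{bmatrix}-0.8&0.65\\-0.2615&-1\end{bmatrix}\]
is not normal. Hence these data are completely assignable. After normalization, the continuation path of \cite{Zhu18}, and every other path of even priors, stays on one analytic surface in the seven-dimensional real parameter space. The two coefficients of $\chi$ are global coordinates on this surface.
\end{example}

With many channels, unassignable polynomials can be written down from the maximum entropy solution $P_0$, which corresponds to $\psi=1$. Let $\chi_0$ be its pole polynomial, and let
\[K:=\max_\Tbb\lambda_{\max}(P_0)\big/\min_\Tbb\lambda_{\min}(P_0)\]
be the dynamic range of the spectrum $P_0^{-1}$. For $|\eta|<1$, put
\[\chi_\eta(z):=\frac{\chi_0(z)-\eta\,z^N\overline{\chi_0(1/\bar z)}}{1-\eta\,\overline{\chi_0(0)}},\]
which belongs to $\Sscr_N$ by Rouch\'e's theorem.

\begin{theorem}\label{thm:many}
The polynomial $\chi_\eta$ is not assignable if
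\[2e^{-2m/\sqrt{3K}}<|\eta|\leq\frac1{60(2p+1)K^2}.\]
Consequently, complete assignability requires
\[m\leq\tfrac12\sqrt{3K}\,\log\big(120(2p+1)K^2\big).\]
\end{theorem}
\begin{proof}
Let $\eta$ be in the stated range, and suppose that $P\in\Rscr_\Sigma$ has pole polynomial $\chi_\eta$. By \eqref{stab},
\begin{equation}\label{small}
\int\Ical(P,P_0)\leq2\log\frac{1+|\eta|}{1-|\eta|}<5|\eta|.
\end{equation}

We first claim that $\frac12P_0\leq P\leq\frac32P_0$. Otherwise, for some $t\in(0,1)$, the functions $X:=t(P-P_0)$ and $E:=P_0^{-1/2}XP_0^{-1/2}$ satisfy $\max_\Tbb\|E\|=\frac12$. We have $x-\log(1+x)\geq x^2/3$ for $|x|\leq\frac12$. Convexity and \eqref{small} therefore give
\[\int\|E\|_F^2\leq3\int\Ical(P_0+X,P_0)<15|\eta|.\]
Let $\lambda I\leq P_0\leq K\lambda I$. As $X$ has $2p+1$ Fourier coefficients,
\[\frac14\leq\frac{2p+1}{\lambda^2}\int\|X\|_F^2\leq(2p+1)K^2\int\|E\|_F^2<\frac14,\]
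a contradiction. The claim follows.

Next we bound the poles by a classical Chebyshev argument (cf.~\cite{DMS}). By the claim,
\[Y:=\frac{(3K+1)I-4P/\lambda}{3K-1}\]
is Hermitian with $\|Y\|\leq1$ on $\Tbb$. If $\mathsf T_k$ is the Chebyshev polynomial of degree $k$, then $z^{kp}\mathsf T_k(Y(z))$ is a matrix polynomial of norm at most one on $\Tbb$, hence in the disk. At a root $\zeta\neq0$ of $\chi_\eta$, the matrix $P(\zeta)$ is singular. So $Y(\zeta)$ has the eigenvalue $x_0=(3K+1)/(3K-1)$, and
\[|\zeta|^{-kp}\geq\mathsf T_k(x_0)\geq\frac12\Big(\frac{\sqrt{3K}+1}{\sqrt{3K}-1}\Big)^k\geq\frac12e^{2k/\sqrt{3K}}.\]
Letting $k\to\infty$ and multiplying over the $mp$ roots, we obtain $|\chi_\eta(0)|\leq e^{-2m/\sqrt{3K}}$. The same argument applies to $P_0$ and $\chi_0$. Finally, solving the definition of $\chi_\eta(0)$ for $\eta$ gives
\[|\eta|=\left|\frac{\chi_0(0)-\chi_\eta(0)}{1-\overline{\chi_0(0)}\chi_\eta(0)}\right|\leq|\chi_0(0)|+|\chi_\eta(0)|,\]
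by the triangle inequality for the pseudohyperbolic metric. This contradicts the lower bound on $|\eta|$.
\end{proof}

\section{Conclusions}

With the covariance fixed, a scalar prior acts on the normalized solution parameter only through its $n-m$ poles. It can place them arbitrarily exactly when the data are not generated by a prior with at most $n-m$ spectral lines, and one convex program then recovers the parameter from the poles. This holds for almost all data precisely when the controllability index is at least $n-m$. For every other filter bank, there is an obstruction that survives perturbations of both the data and the desired poles, and increasing the order of the prior cannot remove it.

Two questions remain. Condition \eqref{lines} is exact, but we have no efficient test for it for a general filter bank. We have also not determined the dimension of $\Rscr_\Sigma$ on the exceptional null set of Theorem~\ref{thm:poles}.

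\appendix[Proof of Lemma~\ref{lem:rigid}]

Let $X\in\Pcal$ vanish on $Z$. Each $z^{p_j}X_{jk}$ is a polynomial of degree at most $p_j+p_k$ divisible by $z^N-1$. Thus $X_{jk}\equiv0$ whenever $p_j+p_k<N$.

Suppose first that at least three of the $p_j$ are positive, and take $P=I$. Only $X_{11}$ can be nonzero, and the derivative condition gives it $N$ double zeros. Since $p_1<N$, it vanishes too.

Otherwise, $N=p_1+p_2$ with $p_1\geq p_2\geq2$. Take
\[P=\begin{bmatrix}1+\frac12\real z^{p_1}&\frac12z^{p_2-1}\\[2pt]\frac12z^{1-p_2}&1\end{bmatrix}\oplus I_{m-2}.\]
Its diagonal is positive and its determinant is at least $\frac14$, so $P\in\Pcal_+$. Only the leading $2\times2$ block of $X$ can be nonzero, and
\[(X_{11},X_{12},X_{22})=(1-z^{-N})\,(u,\ \beta z^{p_2},\ \gamma z^{p_2}).\]
Here $u\in\operatorname{span}\{z^l:p_2\leq l\leq p_1\}$ and $\beta,\gamma\in\Cbb$, with $\gamma=0$ unless $p_1=p_2$. On $Z$ we have
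\[(\dot X_{11},\dot X_{12},\dot X_{21},\dot X_{22})=iN\,(u,\ \beta z^{p_2},\ -\bar\beta z^{-p_2},\ \gamma z^{p_2}).\]
If $p_1=p_2$, then $z^{p_2}\real z^{p_1}=1$ on $Z$. Hence the derivative condition
\[P_{22}\dot X_{11}+P_{11}\dot X_{22}-P_{12}\dot X_{21}-P_{21}\dot X_{12}=0\]
becomes
\[u+\gamma z^{p_2}+\tfrac12\big(\gamma-\beta z+\bar\beta z^{N-1}\big)=0\quad\text{on }Z.\]
The left side is a polynomial of degree less than $N$, so it is identically zero. The exponents $0$, $1$, and $N-1$ are distinct and lie outside $[p_2,p_1]\subset[2,N-2]$. It follows that $\gamma=\beta=0$, and then $u=0$. \qed

\end{document}
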